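# From Two Samples to One: A Short Proof of the Lower Bound for Distinct Combination Estimation with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, Wang and Sui state a lower bound for estimating the number of distinct pairs in a table of $N$ rows from $n$ sampled rows and both marginal distributions. For every $\gamma>e^{-4n}$, some table is said to force a ratio error of at least $\left(\frac{N-n}{4n}\ln\frac1\gamma\right)^{1/4}$ with probability at least $\gamma$. Their argument compares the profile distributions of two samples. It needs $\gamma\ge e^{-2n}$ and treats a square root as an integer. We give a simpler proof that needs neither restriction: overwrite one column of a symmetric table with the other, and evaluate the estimator on a single input. We obtain the same bound for all $\gamma\ge e^{-16n/5}$. The constant $16/5$ cannot be increased, so the statement as printed is false at the end of its range. On the whole printed range, the bound holds with $5n$ in place of $4n$ in the denominator, and this is also optimal.

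## I. Introduction

To plan a query such as `SELECT X, Y FROM T GROUP BY X, Y`, an optimizer must predict the number of groups. It typically has a sample of the rows and statistics on the individual columns. Lower bounds tell us how much error is unavoidable with this information.

**Background:** Charikar et al. [1] proved the basic negative result for estimating the number of distinct values (NDV) of one column from a sample. Wu et al. [2] gave a version that depends on the observed sample. For several columns, Freitag and Neumann [3] used per-column information to correct sample-based estimates. Zhang et al. [4, Theorem 1] then gave a lower bound that applies even when the marginals are known exactly. To our knowledge, theirs is the only earlier proof of that bound. It raises two questions:

**Q1.** Can the bound be proved without comparing the distributions of two samples?

**Q2.** For which $\gamma$ does it hold?

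**Contributions and Findings:**

**(1) We give a short, self-contained proof.** Theorem 1 uses one set of sampled rows and one value of the estimator. It gives the bound of [4], with the same constant, for all $N$, $n$ and $\gamma\ge e^{-3n}$. This includes every parameter choice covered by the argument in [4].

**(2) We determine the strongest valid form of the statement.** The same construction reaches $\gamma\ge e^{-16n/5}$, and it covers the entire printed range at the cost of a factor $(4/5)^{1/4}>0.94$ (Theorem 2). We do not prove the unchanged bound for all $\gamma>e^{-4n}$, because Theorem 3 refutes it.

**Organization:** Section II fixes the model and reviews the earlier arguments. Section III contains the proof. Section IV treats the limits of the statement and is not needed for Section III. Sections V and VI discuss the results and conclude.

## II. Estimation with Known Marginals: Concepts and Bounds

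### A. Problem Definition

**Definition 1 (Estimation with Known Marginals).** A *dataset* $T$ consists of $N$ rows $(x,y)$, and $D(T)$ is its number of distinct pairs. Its *marginals* give the frequency of every value in each column. A *sample* lists the values of $n$ rows drawn uniformly without replacement, where $1\le n\le N$. An *estimator* is a function that maps $N$, the marginals and the sample to a number $\hat D>0$. Its error is
$$\mathrm{error}(\hat D)=\max\{\hat D/D(T),\ D(T)/\hat D\}.$$

The estimators in [4] see the sample through its *profile*, which records how many pairs occur once, twice, and so on. Definition 1 includes them. Estimators with internal randomness are discussed in Section V.

For $0<\gamma\le1$, write
$$B(\gamma)=\left(\frac{N-n}{4n}\ln\frac1\gamma\right)^{1/4}.\tag{1}$$

### B. Existing Lower-Bound Arguments

**Single attribute.** Charikar et al. [1] compare a constant column with a column in which a few rows carry new values. A sample that misses those rows is constant. Wu et al. [2] replace the constant part by a shared part with many values, and reason about sample profiles.

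**Two attributes.** Zhang et al. [4] compare a full $d\times d$ grid of pairs with its diagonal. They build both datasets from a shared diagonal part and two different remainders. They draw a sample from each, bound the probability that both samples lie in the shared part, and argue that the two profiles then have the same conditional distribution.

We take the contrast between grid and diagonal from [4]. We take the constant sample, and the draw-by-draw bound on its probability, from [1]. No result of these papers is assumed.

### C. Limitations of the Existing Proof

**Range.** The proof in [4] sets $d=B(\gamma)^2$ and assumes $d^2/(N-n)\le1/2$. This is the condition $\gamma\ge e^{-2n}$.

**Rounding.** The number $d$ counts attribute values, but $B(\gamma)^2$ need not be an integer.

**Choice of dataset.** For each profile, the estimate is poor on one of the two datasets. Which one may depend on the profile, whereas the theorem requires one fixed dataset. A constant sample removes this issue.

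## III. Is One Sample Enough to Prove the Bound?

Suppose the two columns of a table have the same marginal. Copying the first column over the second then changes neither marginal, and it leaves every row $(1,1)$ intact. An estimator that samples only such rows cannot detect the change.

**Theorem 1.** *For every estimator and every $\gamma$ with $e^{-3n}\le\gamma\le1$, there is a dataset of $N$ rows on which $\mathrm{error}(\hat D)\ge B(\gamma)$ with probability at least $\gamma$.*

*Proof.* Write $\gamma=e^{-cn}$, $m=N-n$ and $r=B(\gamma)^2=\sqrt{cm/4}$. The error is always at least $1$, so assume $r>1$. Put $d=\lceil r\rceil$ and $k=\lceil rd\rceil-1$. Then $d^2-d\le k<d^2$ and $k<r^2+r$. We check at the end that
$$k\le(m+1)(1-e^{-c}).\tag{2}$$
In particular, $k\le m<N$.

*The datasets.* Choose $k$ distinct pairs in $\{1,\dots,d\}^2$, including all $d^2-d$ off-diagonal pairs and excluding $(1,1)$. Let $T$ contain each of them once, together with $N-k$ copies of $(1,1)$. Obtain $T'$ by replacing each row $(x,y)$ with $(x,x)$. By symmetry, the two columns of $T$ have the same marginal, so $T$ and $T'$ have the same marginals. Also,
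$$D(T)=k+1\ge rd=r\,D(T').$$

*The sample.* Draw the same row positions in both datasets. Each draw chooses among at least $m+1$ rows. By (2), all draws avoid the $k$ chosen rows with probability at least
$$\left(1-\frac{k}{m+1}\right)^n\ge e^{-cn}=\gamma.$$
On this event the sample is $n$ copies of $(1,1)$, so the estimator returns one fixed number $h$ on both datasets. Since
$$\frac{D(T)}{h}\cdot\frac{h}{D(T')}\ge r,$$
one of the two factors is at least $\sqrt r=B(\gamma)$. The corresponding dataset is the one required.

*Checking (2).* Its right side is $g(c)$, where $g(s)=(4r^2/s+1)(1-e^{-s})$. This function decreases for $s>0$, because
$$e^sg'(s)=1-4r^2\,\frac{e^s-1-s}{s^2}\le1-2r^2<0.$$
As $c\le3$ and $e^3>20$,
$$g(c)>\tfrac{19}{20}\left(\tfrac43r^2+1\right)=r^2+r+\tfrac4{15}\left(r-\tfrac{15}8\right)^2+\tfrac1{80}>k.\qquad\blacksquare$$

For example, $N=6$, $d=2$ and $k=3$ give
$$\begin{aligned}T&=\{(1,2),(2,1),(2,2),(1,1),(1,1),(1,1)\},\\T'&=\{(1,1),(2,2),(2,2),(1,1),(1,1),(1,1)\}.\end{aligned}$$
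Every column contains four 1s and two 2s, while $D(T)=4$ and $D(T')=2$.

**O1: Under the assumptions of [4], the two middle paragraphs are the whole proof.** If $r$ is an integer and $c\le2$, then $T$ is the full grid padded with $(1,1)$. Inequality (2) is then just $k/(m+1)<c/4\le1-e^{-c}$. The ceilings and the function $g$ serve only to remove those two assumptions.

## IV. How Far Does the Bound Extend?

We first push the construction to its limit, and then show that no other construction can improve the constants.

### A. What Holds on the Rest of the Range?

**Theorem 2.**

*(a) Theorem 1 holds for all $e^{-16n/5}\le\gamma\le1$.*

*(b) For every estimator and all $e^{-4n}\le\gamma\le1$, there is a dataset of $N$ rows on which, with probability at least $\gamma$,*
$$\mathrm{error}(\hat D)\ge\left(\frac{N-n}{5n}\ln\frac1\gamma\right)^{1/4}.$$

*Proof.* (a) The condition $c\le3$ was used only to check (2), so it suffices to check (2) for $3<c\le16/5$. Here $m\ge5r^2/4$, and $(r-2)^2\ge0$ gives
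$$k<r^2+r\le\tfrac54r^2+1\le m+1.$$
Hence $k\le m$. If $m\le19$, then $k/(m+1)\le19/20<1-e^{-c}$.

If $m\ge20$, then $r^2=cm/4>15$, so $r>3.8$. Since $e^{16/5}>24$,
$$g(c)>\tfrac{23}{24}\left(\tfrac54r^2+1\right)=r^2+r+\tfrac1{96}(19r^2-96r+92)>k.$$
The last step holds because the quadratic in parentheses is positive at $3.8$ and increases from there.

(b) Apply (a) to $\gamma^{4/5}$, which is at least $\gamma$ and at least $e^{-16n/5}$. $\blacksquare$

### B. When Does the Printed Statement Fail?

Let $a$ be the larger of the two single-column distinct counts. It is determined by the marginals, and $D=D(T)$ satisfies the standard bounds
$$a\le D\le\min(a^2,N).\tag{3}$$
Part (a) below uses the familiar device of returning the geometric mean of two bounds [1], [3]. Part (b) shows that the failure is not caused by small tables or by rounding.

**Theorem 3.**

*(a) For $N=6$ and $n=1$, some estimator has error at most $\sqrt2$ on every dataset and every sample. Consequently, in Theorem 2, the constant $16/5$ cannot be increased in (a), and the constant $5$ cannot be decreased in (b).*

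*(b) There are arbitrarily large $N$ and $n$, and $\gamma>e^{-4n}$ with $B(\gamma)^2$ an integer, for which some estimator satisfies $\Pr[\mathrm{error}(\hat D)\ge B(\gamma)]<\gamma$ on every dataset.*

*Proof.* (a) Since $a$ is an integer, (3) gives $1\le D/a\le\min(a,6/a)\le2$. Thus $\hat D=\sqrt2\,a$ has error at most $\sqrt2=4^{1/4}$. For $\gamma=e^{-c}$, the bound $B(\gamma)=(5c/4)^{1/4}$ exceeds this whenever $c>16/5$. Likewise, if $0<C<5$, then $(5c/C)^{1/4}$ exceeds it for $c<4$ close enough to $4$.

(b) Take an integer $\lambda\ge300$ and put
$$t=\lambda^2+3,\qquad N=t^2,\qquad n=3t,\qquad \gamma=\exp\left(-\frac{4n(t-2)^2}{N-n}\right).$$
Then $(t-2)^2<N-n$, so $\gamma>e^{-4n}$. Also, $B(\gamma)^2=t-2=\lambda^2+1$.

Let $u$ be the number of distinct pairs in the sample. Put $L=\max(a,u)$ and return $\hat D=\lambda L$. By (3), $L\le D\le L^2$. An error greater than $\lambda$ therefore requires $D>\lambda^2L$. This forces $L>\lambda^2$, and hence
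$$D>\lambda^4>N-6t,\qquad u\le L<N/\lambda^2\le n/2.\tag{4}$$

Call a row a *repeat* if its pair occurs in an earlier row of the table. The first condition in (4) says that the table has fewer than $6t$ repeats. The second implies that more than $n/2$ draws hit repeats, since the other rows carry distinct pairs. In such a table, any $j$ specified draws all hit repeats with probability at most $(6/t)^j$. A union bound over sets of draws gives
$$\Pr[\mathrm{error}(\hat D)>\lambda]\le2^n(6/t)^{n/2}=(24/t)^{n/2}<e^{-4n}<\gamma,$$
because $t>90000>24e^8$. Since $B(\gamma)>\lambda$, the claim follows. $\blacksquare$

**O2: The printed statement has two optimal repairs.** One can keep the bound and require $\gamma\ge e^{-16n/5}$, or keep the range and change the denominator to $5n$.

## V. Discussion

**Main Findings.**

- **On Q1:** One value of the estimator suffices. The proof needs no sample profiles, no conditional distributions and no second sample (Theorem 1, O1).
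- **On Q2:** The bound holds for all $N$, $n$ and $\gamma\ge e^{-Cn}$ if and only if $C\le16/5$ (O2).

**Randomized Estimators.** As in [4], the estimate above is a function of the observed data. If the estimator also flips coins, then $h$ is random, with the same law for $T$ and $T'$. One of the two factors in the proof of Theorem 1 is then at least $\sqrt r$ with probability at least $1/2$. Theorems 1 and 2 therefore hold with probability $\gamma/2$.

Under the assumptions in O1, the constant sample has probability at least $(1-c/4)^n\ge e^{-cn/2}=\sqrt\gamma$. In that case the full probability $\gamma$ is retained whenever $\gamma\le1/4$.

Some loss is necessary in general. By (3), $1\le D/a\le\sqrt N$. A fair coin flip between $aN^{1/8}$ and $aN^{3/8}$ thus has error at most $N^{1/8}$ with probability at least $1/2$. This violates the bound for fixed $n$, fixed $\gamma\in(1/2,1)$ and large $N$.

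**Research Opportunities.** The estimator $aN^{1/4}$ always has error at most $N^{1/4}$, so the bound has the right order in $N$ when $n$ and $\gamma<1$ are fixed. Our results do not determine the best achievable error when $n$ grows with $N$.

## VI. Conclusion

The lower bound for distinct combination estimation with known marginals follows from copying one column of a symmetric table onto the other and considering a constant sample. This proves the inequality of Zhang et al. with its original constant, on the largest range $\gamma\ge e^{-Cn}$ on which it is true.
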